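# The Limits of Learning with Missing Data for General Lipschitz Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the precision with which Lipschitz learning problems can be solved when only $k$ of the $d$ attributes of each training example may be observed. For all $1\le k<d$, the worst-case limit is $\Theta(\sqrt{1-k/d})$. For losses that are also convex in the attributes, which covers linear prediction with any number of outputs, it is $\Theta(1-k/d)$. The lower bounds rest on two distributions over ternary strings that have identical $k$-attribute marginals and yet mostly lie at Hamming distance $\Omega(d-k)$ from each other. When $k$ is close to $d$, a Plotkin-type bound rules out obtaining such a pair from a code. The construction also gives a sharp Jackson inequality on product spaces, and perfectly private $(d-1)$-out-of-$d$ secret sharing with constant-size shares and small reconstruction error.

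## 1 Introduction

Training data is often collected under a hard limit on the measurements taken from each subject. A clinical study may have hundreds of relevant tests and permission to run only some of them on any one participant. Recruiting more participants eventually reveals the joint distribution of every permitted group of tests, but this may not be enough to find a good predictor.

The Limited Attribute Observation (LAO) model of Ben-David and Dichterman [1] formalizes this situation. The learner sees the label and at most $k$ of the $d$ attributes of each training example, and its predictor is evaluated on complete examples. For linear regression with the squared loss, two attributes suffice for any accuracy [6, 7]. Bullins, Hazan and Koren [4] showed that other losses can have a *precision limit*, a level of excess loss that no sample size overcomes. Their lower bounds use strings of even and odd parity, and vanish as the number of observed attributes grows. They also proved that filling in the unobserved attributes with zeros attains error $O(\sqrt{1-k/d})$.

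Their bound on the bias of zero filling uses only that the loss is Lipschitz in the attributes, so it applies far beyond linear prediction. This raises the question that we study: how much better can a learner do by combining all the $k$-attribute marginals? For instance, does observing 99% of the attributes determine every Lipschitz risk up to an error that vanishes with the dimension?

We show that zero filling is optimal up to a constant factor, for every $k$ and $d$. For losses that are convex in the attributes, including those of [4], it can be improved quadratically to $O(1-k/d)$, and this too is optimal for the class.

The main difficulty is to build two distant distributions with *exactly* the same marginals, since any discrepancy is eventually detected. Such pairs are studied under the name of bounded indistinguishability [3], and they are a form of secret sharing. The parity distributions differ by a single attribute. Shamir's scheme [12] reaches Hamming distance $d-k$, but its alphabet grows with $d$, so its symbols cannot be placed far apart in an interval. Over $q$ symbols, any pair whose supports are at distance two or more must have $k<(1-1/q)d$; see [2, 5] for bounds of this kind. Lin et al. [10] obtain binary shares by allowing the marginals to differ slightly. For bits with exactly equal marginals, the work of Ivanisvili, Klurman and Vershynin [8] on Jackson's inequality treats $k=0.499d$, just below the same barrier.

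We show that the barrier disappears once a small part of each distribution is allowed to be badly placed. Our construction starts from alternating binomial weights, as used in dual polynomials [14]. It superposes random translates of the resulting signed measure, in the spirit of Wyner's soft covering [15]. The new observation is that cancellation among the translates moves most of the surviving mass onto well-separated spheres.

A related model erases each attribute independently. There a complete example appears with positive probability, so the obstacle is sample complexity rather than a precision limit. Kou, Wang and Meka [9] determine that complexity for large-margin halfspaces.

## 2 Setup and Statement of Results

Throughout, $1\le k<d$ and

$$r=d-k,\qquad \delta=r/d=1-k/d .$$

The letters $c,C$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean norm.

Examples $(\mathbf x,y)$ are drawn from a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$. Here $\mathcal X$ is the unit ball of $\mathbb R^d$ unless stated otherwise, and $\mathcal Y$ is a compact metric space. A *problem* consists of a class $\mathcal H$ of predictors and a loss $\ell$, with

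$$L_{\mathcal D}(h)=\mathbb E_{(\mathbf x,y)\sim\mathcal D}\,[\ell(h(\mathbf x),y)] .$$

We assume that the functions $(\mathbf x,y)\mapsto\ell(h(\mathbf x),y)$, $h\in\mathcal H$, are uniformly bounded and equicontinuous. The problem is *Lipschitz* if each of them is 1-Lipschitz in $\mathbf x$. It is *convex Lipschitz* if each is also convex in $\mathbf x$. An example of the latter is $h(\mathbf x)=W\mathbf x+\mathbf b$ with $\|W\|_{\rm op},\|\mathbf b\|\le1$, under a loss that is convex and 1-Lipschitz in the prediction.

A learner sees the label of each example and then queries at most $k$ of its attributes. It may be adaptive and randomized, and its output $\hat h$ need not lie in $\mathcal H$. The *precision limit* of the problem is

$$\inf_{\text{learners}}\ \sup_{\mathcal D}\ \Big(\mathbb E[L_{\mathcal D}(\hat h)]-\inf_{h\in\mathcal H}L_{\mathcal D}(h)\Big),$$

where the learner may use any finite number of examples.

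### 2.1 Main Results

**Theorem 1.** *Every Lipschitz problem has precision limit at most $2\sqrt{1-k/d}$. Regression with the absolute loss, labels in $[-1,1]$, and the class of 1-Lipschitz predictors $\mathcal X\to[-1,1]$ has precision limit at least $c\sqrt{1-k/d}$.*

**Theorem 2.** *Every convex Lipschitz problem has precision limit at most $4(1-k/d)$. There is a convex 1-Lipschitz loss on $\mathbb R^{d+1}$ for which the predictors $W\mathbf x+\mathbf b$, with $\|W\|_{\rm op},\|\mathbf b\|\le1$, have precision limit at least $c(1-k/d)$.*

Both upper bounds use uniformly random sets of $k$ attributes. Both lower bounds hold with three values per attribute, even if the learner knows the distribution of $\mathbf x$. In the worst case, therefore, neither choosing the attributes nor having complete unlabeled data improves the order of the limit.

Call two distributions *$k$-indistinguishable* if their marginals agree on every set of $k$ coordinates. A *$(k,t,\eta)$-pair over $q$ symbols* consists of $k$-indistinguishable distributions $P,Q$ on $\mathbb Z_q^d$ for which there are sets $A,B$, at Hamming distance at least $t$, with $P(A),Q(B)\ge1-\eta$.

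If $\eta<1/2$ then $t\le d-k$, because $P$ and $Q$ can be coupled to agree on $k$ coordinates. Our main construction attains this order.

**Theorem 3.** *For all $1\le k<d$, there is a $(k,\,c(d-k),\,1/10)$-pair over three symbols.*

This determines how well marginals specify a distribution, and dually gives a sharp Jackson inequality.

**Corollary 4.** *(a) The largest 1-Wasserstein distance between $k$-indistinguishable distributions on the unit ball is $\Theta(\sqrt{1-k/d})$.*

*(b) For $q\ge3$, the worst-case uniform error in approximating a Hamming-1-Lipschitz function on $\mathbb Z_q^d$ by sums of functions of $k$ coordinates is $\Theta(d-k)$.*

The exceptional probability in Theorem 3 is essential. The next statement is a standard Plotkin-type bound (compare [2, 5]), together with its consequence for real attributes.

**Proposition 5.** *A $(k,2,0)$-pair over $q$ symbols requires $q(r-1)\ge d$. If two subsets of $[-d^{-1/2},d^{-1/2}]^d$ carry $k$-indistinguishable distributions, their Euclidean distance is at most $4\delta+2/\sqrt d$.*

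With a larger but still constant alphabet, the distance can be made nearly optimal.

**Theorem 6.** *For every $\theta\in(0,1)$ there is a $q=q(\theta)$ such that, for all $1\le k<d$, there is a $(k,\,(1-\theta)(d-k),\,\theta)$-pair over $q$ symbols.*

Fix $r$ and take $\theta<1/r$, so that the distance is at least $r$. Share a bit by sampling from $P$ or from $Q$. Any $k$ shares are independent of the bit. With probability at least $1-\theta$, every set of $k+1$ shares recovers it by testing consistency with $A$. The share size does not depend on $d$. By contrast, for $r\ge2$, error-free reconstruction requires shares of at least $\log_2(k+2)$ bits [2].

Binary attributes also have a dimension-free limit at every fixed fraction $k/d<1$. Its order is smaller, so three values are necessary in Theorem 1.

**Theorem 7.** *There is a $(k,\,e^{-C/\delta}d,\,1/10)$-pair over two symbols. For $\mathcal X=\{\pm d^{-1/2}\}^d$, the largest precision limit of a Lipschitz problem lies between $e^{-C/\delta}$ and $C(\delta+d^{-1/2})$.*

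## 3 Lower Bounds

We first derive the consequences of Theorem 3, and then prove it. Proposition 5 and Theorems 6 and 7 are proved in Appendix A.

### 3.1 Lower bounds for Lipschitz and convex losses

Embed the pair of Theorem 3 in $\mathcal X_3=\{-1,0,1\}^d/\sqrt d$. The sets $A,B$ are then at Euclidean distance at least $\Delta=\sqrt{c\delta}\le1$. Let $s$ be a uniform sign, and draw $\mathbf x$ from $P$ if $s=1$ and from $Q$ otherwise.

Each of the next two proofs attaches labels to $\mathbf x$ in two ways, giving distributions $\mathcal D_\sigma$ for $\sigma=\pm1$. The joint law of the label and any $k$ attributes will not depend on $\sigma$. Once the learner's randomness and past observations are fixed, each possible observation of the next example is an event that prescribes the label and at most $k$ attributes. Hence the law of $\hat h$ does not depend on $\sigma$ either. It therefore suffices to bound from below the excess loss of every fixed predictor, averaged over $\sigma$.

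*Proof of the lower bound in Theorem 1.* Let $y=\sigma s\Delta/2$. The predictor

$$h_\sigma(\mathbf x)=\sigma\big(\Delta/2-\min\{\operatorname{dist}(\mathbf x,A),\Delta\}\big)$$

is 1-Lipschitz, and $L_{\mathcal D_\sigma}(h_\sigma)\le\Delta/10$. After averaging over $\sigma$, the label is uniform on $\{\pm\Delta/2\}$ and independent of $\mathbf x$. So every predictor has average loss at least $\Delta/2$, and average excess loss at least $2\Delta/5$. $\square$

*Proof of the lower bound in Theorem 2.* The function

$$F_A(\mathbf z)=\max_{\mathbf a\in A}\big(2\mathbf a^\top\mathbf z-\|\mathbf a\|^2\big)=\|\mathbf z\|^2-\operatorname{dist}(\mathbf z,A)^2$$

is convex and 2-Lipschitz. Define $F_B$ in the same way, and let $G=\frac13\max\{F_A,F_B\}$. Take $\mathcal Y=\mathcal X_3\cup\{\pm1\}$. For a prediction $(\mathbf z,v)\in\mathbb R^d\times\mathbb R$, set

$$\ell((\mathbf z,v),y)=\begin{cases}\|\mathbf z-y\|,&y\in\mathcal X_3,\\[2pt] \frac13\max\{F_A(\mathbf z)-vy,\ F_B(\mathbf z)+vy\},&y=\pm1.\end{cases}$$

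This loss is convex and 1-Lipschitz. Under $\mathcal D_\sigma$, an independent fair coin decides whether $y=\mathbf x$ or $y=\sigma s$. Examples of the first kind have the same law for both values of $\sigma$.

Consider the affine predictor $h_\sigma(\mathbf x)=(\mathbf x,\sigma\Delta^2/2)$. Its loss on examples of the first kind is zero. On examples of the second kind, its loss is $G(\mathbf x)-\Delta^2/6$ when $s=1,\mathbf x\in A$ or $s=-1,\mathbf x\in B$, and it is always at most $G(\mathbf x)+\Delta^2/6$. Thus

$$L_{\mathcal D_\sigma}(h_\sigma)\le\tfrac12\mathbb E\,G(\mathbf x)-\Delta^2/15 .$$

Now take any predictor $(\mathbf z(\mathbf x),v(\mathbf x))$. By convexity of the maximum, and since $G$ is 1-Lipschitz, its loss averaged over $\sigma$ is at least

$$\tfrac12\mathbb E\|\mathbf z(\mathbf x)-\mathbf x\|+\tfrac12\mathbb E\,G(\mathbf z(\mathbf x))\ \ge\ \tfrac12\mathbb E\,G(\mathbf x).$$

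Its average excess loss is therefore at least $\Delta^2/15$. $\square$

*Proof of Corollary 4.* (a) Any coupling of $P$ and $Q$ gives $A\times B$ probability at least $4/5$, so their Wasserstein distance is at least $4\Delta/5$. For the upper bound, let $\tilde{\mathbf x}$ be $\mathbf x$ with all but $k$ uniformly chosen attributes set to zero. Then

$$\mathbb E\|\mathbf x-\tilde{\mathbf x}\|\le\big(\mathbb E\|\mathbf x-\tilde{\mathbf x}\|^2\big)^{1/2}\le\sqrt\delta, \tag{1}$$

and the law of $\tilde{\mathbf x}$ depends only on the $k$-attribute marginals.

(b) Let $t=c(d-k)$, and let $F$ be the Hamming distance to $A$, capped at $t$. Then $\mathbb E_QF-\mathbb E_PF\ge4t/5$. A sum of functions of $k$ coordinates has equal expectations under $P$ and $Q$, so it differs from $F$ by at least $2t/5$ somewhere. Conversely, freezing $d-k$ coordinates changes a 1-Lipschitz function by at most $d-k$. $\square$

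### 3.2 Separated distributions over three symbols

Let $V_j=\binom dj(q-1)^j$ be the size of a Hamming sphere of radius $j$, and let $V_{\le j}$ be the size of the corresponding ball. A signed measure that spreads mass $(-1)^j\binom dj$ over each such sphere has vanishing marginals on all proper subsets of the coordinates. Its $\ell_1$ norm on the $j$th sphere increases until $j\approx d/2$. Its $\ell_2$ norm on that sphere already decreases from $j\approx d/q$.

When $q\ge3$, we can pick a radius $u$ strictly between these two values. In a sum of many randomly signed translates, the spheres of radius below $u$ contribute little because their $\ell_1$ norms are small. The spheres of radius above $u$ overlap and cancel, so their contribution is governed by their small $\ell_2$ norms. The first lemma makes this precise, and allows a polynomial factor that sharpens the peak at $u$.

**Lemma 8.** *Let $0\le u\le n\le d$ and $t\ge1$ be integers, and let $\eta\in(0,1)$. Let $p$ be a real polynomial of degree less than $n-k$ with $p(0)=1$, and put*

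$$\lambda_j=(-1)^{j-u}\,\frac{\binom nj}{\binom nu}\,p(j-u),\qquad 0\le j\le n .$$

*If*

$$E:=\sum_{j<u}|\lambda_j|+\sum_{j>u}|\lambda_j|\sqrt{\frac{V_{\le u+t-1}}{V_j}}\ \le\ (\eta/8)^{3/2},$$

*then there is a $(k,t,\eta)$-pair over $q$ symbols.*

The second lemma supplies the polynomial. Any geometric decay, however slow, lets us isolate one integer with an error exponentially small in the degree.

**Lemma 9.** *Let $0<\alpha\le1$ and $\kappa=e^{-\pi^2/\alpha}$. For every integer $D\ge1$, there is a real polynomial $p$ of degree less than $D$ with $p(0)=1$ and*

$$\sum_{m\in\mathbb Z\setminus\{0\}}e^{-\alpha|m|}\,|p(m)|\le\frac6\alpha\,e^{-\kappa D}.$$

*Proof of Theorem 3.* Let $r_0\ge75$ be a sufficiently large absolute constant. If $r<r_0$, use the uniform distributions on even and odd binary strings, as in [4]. They form a $(k,1,0)$-pair, and $1\ge r/r_0$.

Otherwise $d\ge75$. Take $q=3$, $n=d$ and $u=\lfloor4d/9\rfloor$. For $1\le j\le u$,

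$$\frac{\binom d{j-1}}{\binom dj}=\frac j{d-j+1}\le\frac45 . \tag{2}$$

For $u\le j<d$,

$$\frac{\binom d{j+1}^2/V_{j+1}}{\binom dj^2/V_j}=\frac{d-j}{2(j+1)}\le\frac58+\frac9{8d}\le\Big(\frac45\Big)^2. \tag{3}$$

The same estimates give $V_{j-1}/V_j\le2/5$ for $j\le u$, and $V_{j+1}/V_j\le3$ for $j\ge u$. Hence $V_{\le u+t-1}\le4\cdot3^{t-1}V_u$.

Apply Lemma 9 with $\alpha=\ln(5/4)$ and $D=r$, and let $t=\lceil\kappa r\rceil$. By (2) and (3),

$$E\le2\cdot3^{(t-1)/2}\sum_{m\ne0}(4/5)^{|m|}|p(m)|\le54\cdot3^{\kappa r/2}e^{-\kappa r}\le54\,e^{-2\kappa r/5}.$$

For $r\ge r_0$ this is at most $(1/80)^{3/2}$. Lemma 8 then gives a $(k,\kappa r,1/10)$-pair. $\square$

We now prove the two lemmas.

*Proof of Lemma 8.* Let $\pi_j$ be the uniform distribution on the sphere of radius $j$ about zero. Consider a pattern on $k$ specified coordinates that has $i$ nonzero entries. Its probability under $\pi_j$ is

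$$\frac{(j)_i\,(d-j)_{k-i}}{(d)_k\,(q-1)^i},$$

where $(x)_i=x(x-1)\cdots(x-i+1)$. This is a polynomial in $j$ of degree at most $k$. Recall that $\sum_j(-1)^j\binom nj f(j)=0$ whenever $\deg f<n$. It follows that all $k$-coordinate marginals of $\sum_j\lambda_j\pi_j$ vanish. The same is true of its translates.

Let $\tau=\eta/8$ and $N=\lceil\tau q^d/V_{\le u+t-1}\rceil$. Draw uniform centers $z_1,\dots,z_N\in\mathbb Z_q^d$ and uniform signs $\xi_1,\dots,\xi_N$, all independently. Define

$$\mu_j(x)=\frac1N\sum_{a=1}^N\xi_a\,\pi_j(x-z_a),\qquad \mu=\sum_{j=0}^n\lambda_j\mu_j .$$

For every outcome of these choices, the $k$-coordinate marginals of $\mu$ vanish exactly.

We first show that $\mu$ is close to $\mu_u$. The triangle inequality gives $\|\mu_j\|_1\le1$. Independence of the signs gives $\mathbb E\,\mu_j(x)^2=1/(Nq^dV_j)$ for each $x$, so

$$\mathbb E\|\mu_j\|_1\le\sqrt{\frac{q^d}{NV_j}}\le\sqrt{\frac{V_{\le u+t-1}}{\tau V_j}} .$$

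Use the first bound for $j<u$ and the second for $j>u$. Since $\lambda_u=1$,

$$\mathbb E\|\mu-\mu_u\|_1\le E/\sqrt\tau\le\tau. \tag{4}$$

Next we find the separated sets. There are $NV_u$ pairs $(a,x)$ with $x$ at distance $u$ from $z_a$. Call such a pair *good* if $x$ is at distance at least $u+t$ from $z_b$ for all $b\ne a$. Let $\beta$ be the fraction of pairs that are not good. A union bound gives

$$\mathbb E\beta\le(N-1)\,V_{\le u+t-1}/q^d\le\tau. \tag{5}$$

Let $A$ consist of the points $x$ in good pairs with $\xi_a=1$, and let $B$ consist of those with $\xi_a=-1$. A point of $B$ is at distance $u$ from its center, and every point of $A$ is at distance at least $u+t$ from that center. So $A$ and $B$ are at distance at least $t$.

Let $\nu$ be the contribution of the good pairs to $\mu_u$. Each point belongs to at most one good pair. Thus $\nu$ is positive on $A$, negative on $B$ and zero elsewhere, with $\|\nu\|_1=1-\beta$ and $\|\mu_u-\nu\|_1\le\beta$. By (4) and (5), we can fix an outcome with $\beta+\|\mu-\mu_u\|_1\le2\tau$. For this outcome,

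$$\|\mu-\nu\|_1\le2\tau,\qquad \|\mu\|_1\ge1-4\tau\ge1/2 .$$

The measure $\mu$ has total mass zero, so its positive and negative parts have a common mass $M\ge1/4$. Let $P=\mu_+/M$ and $Q=\mu_-/M$. These are $k$-indistinguishable. Since $\nu\le0$ outside $A$,

$$P(A^c)\le\|\mu-\nu\|_1/M\le8\tau=\eta .$$

In the same way, $Q(B^c)\le\eta$. $\square$

*Proof of Lemma 9.* The sum in the statement defines a norm on the real polynomials of degree less than $D$. Let $\varepsilon>0$ be its minimum subject to $p(0)=1$. The constant polynomial shows that $\varepsilon\le2/\alpha$.

The functional $p\mapsto\varepsilon p(0)$ has norm one. By the Hahn–Banach theorem in weighted $\ell_1$, there are reals $f_m$ with $|f_m|\le e^{-\alpha|m|}$ such that

$$\varepsilon p(0)+\sum_{m\ne0}f_m\,p(m)=0\qquad\text{whenever }\deg p<D .$$

The function $f(z)=\varepsilon+\sum_{m\ne0}f_me^{\mathrm imz}$ is analytic for $|\operatorname{Im}z|<\alpha$. Taking $p$ to be a monomial shows that $f$ vanishes to order at least $D$ at zero.

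On the strip $|\operatorname{Im}z|<\alpha/2$ we have $|f|\le2/\alpha+4/\alpha$. The map $z\mapsto\tanh(\pi z/(2\alpha))$ takes this strip conformally onto the unit disc and fixes zero. By the Schwarz lemma, every $x\in[-\pi,\pi]$ satisfies

$$|f(x)|\le\frac6\alpha\Big(\tanh\frac{\pi^2}{2\alpha}\Big)^D=\frac6\alpha\Big(\frac{1-\kappa}{1+\kappa}\Big)^D\le\frac6\alpha\,e^{-\kappa D}.$$

The average of $f$ over $[-\pi,\pi]$ is $\varepsilon$, which proves the lemma. $\square$

## 4 General Algorithms for Limited Precision

The upper bound in Theorem 1 follows from the bias estimate of [4]. Minimize the empirical loss on the zero-filled examples $(\tilde{\mathbf x},y)$. By (1), zero filling changes the expected loss of every predictor in $\mathcal H$ by at most $\sqrt\delta$. The loss functions form a totally bounded set in the uniform norm, by the Arzelà–Ascoli theorem. Their empirical means therefore converge uniformly over $\mathcal H$ and $\mathcal D$, and the excess loss is at most $2\sqrt\delta+o(1)$ as the sample grows.

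For convex losses we instead fit a complete distribution to the observations. Let $O(\mathcal D)$ be the law of $(T,\tilde{\mathbf x},y)$, where $T$ is the uniformly chosen set of $k$ observed attributes. These laws live on a compact metric space, and we compare them in Wasserstein distance.

---

**Algorithm 1** Fitting the observed marginals

**Input:** tolerances $\tau,\varepsilon>0$

1. Fix a finite family $\mathcal N$ of distributions on $\mathcal X\times\mathcal Y$ such that every $O(\mathcal D)$ is within $\tau/3$ of $O(\mathcal D')$ for some $\mathcal D'\in\mathcal N$.
2. Observe $k$ uniformly chosen attributes of each example, and form the empirical law $\hat O$.
3. Choose $\hat{\mathcal D}\in\mathcal N$ with $O(\hat{\mathcal D})$ closest to $\hat O$.
4. Return an $\varepsilon$-minimizer of $L_{\hat{\mathcal D}}$ over $\mathcal H$.

---

**Theorem 10.** *Let $\mathcal X$ be compact. Let $\omega$ be the supremum of $|\mathbb E_Pf-\mathbb E_Qf|$ over $k$-indistinguishable $P,Q$ on $\mathcal X$ and functions $f=\ell(h(\cdot),y)$ with $h\in\mathcal H$, $y\in\mathcal Y$. Then the precision limit is at most $2\omega$.*

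*Proof.* Write $\rho(\mathcal D,\mathcal D')=\sup_{h\in\mathcal H}|L_{\mathcal D}(h)-L_{\mathcal D'}(h)|$. If $O(\mathcal D)=O(\mathcal D')$, conditioning on the label gives $\rho\le\omega$. Both $O$ and $\rho$ are weakly continuous, the latter by boundedness and equicontinuity. The space of distributions is weakly compact. So for each $\varepsilon$ there is a $\tau$ such that $\rho\le\omega+\varepsilon$ whenever $O(\mathcal D)$ and $O(\mathcal D')$ are within $\tau$.

For a sample size independent of $\mathcal D$, the law $\hat O$ is within $\tau/3$ of $O(\mathcal D)$ with probability at least $1-\varepsilon$. On this event $O(\hat{\mathcal D})$ is within $\tau$ of $O(\mathcal D)$, and the excess loss is at most $2\omega+3\varepsilon$. The losses are bounded, so letting $\varepsilon\to0$ finishes the proof. $\square$

The upper bound in Theorem 2 now follows from the next lemma. Convexity lets us average couplings that make their errors on different attributes.

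**Lemma 11.** *If $P,Q$ are $k$-indistinguishable distributions on the unit ball and $f$ is convex and 1-Lipschitz, then $|\mathbb E_Pf-\mathbb E_Qf|\le2\delta$.*

*Proof.* Draw $X\sim P$. For each set $S$ of $r$ coordinates, draw $Y^S$ from $Q$ conditioned to agree with $X$ outside $S$. Since the marginals agree, $Y^S\sim Q$. Let $\bar Y$ be the average of all the $Y^S$, and let $Z_i$ be the average of $Y^S_i$ over the sets $S$ that contain $i$. Then

$$\bar Y=(1-\delta)X+\delta Z,\qquad \mathbb E\|Z\|^2\le\sum_i\mathbb E_Q\,x_i^2\le1 .$$

Hence $\mathbb E\|\bar Y-X\|\le2\delta$, and $\mathbb Ef(X)\le\mathbb Ef(\bar Y)+2\delta\le\mathbb E_Qf+2\delta$. Exchanging $P$ and $Q$ gives the other inequality. $\square$

## 5 Conclusions and Future Work

When a fraction $\delta$ of each example is unobserved, the worst-case precision limit is of order $\sqrt\delta$ for Lipschitz problems and $\delta$ for convex Lipschitz problems. This holds over the whole range from one missing attribute to one observed attribute. We have not optimized the constants, and the one obtained for three symbols is very small.

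These rates describe the hardest problems in each class. They do not determine the limit for a particular loss with a scalar linear predictor, which can be smaller. Algorithm 1 is information-theoretic, and we do not know when the rate $\delta$ can be reached efficiently. For binary attributes, the dependence on $\delta$ in Theorem 7 remains open.

## A Proofs

### A.1 Proof of Proposition 5

For a $(k,2,0)$-pair, $\mu=P-Q$ is nonzero and satisfies $\mu(x)\mu(x')\ge0$ for all adjacent $x,x'$. So the adjacency quadratic form of the Hamming graph is nonnegative at $\mu$. The Fourier expansion of $\mu$ contains only characters that involve $j\ge k+1$ coordinates, and such a character has eigenvalue $(q-1)d-qj$. Hence $(q-1)d\ge q(k+1)$, which is $q(r-1)\ge d$.

For the second claim, divide each coordinate interval into $q=\lfloor1/\delta\rfloor$ equal cells. Since $q(r-1)<d$, the supports of the two rounded distributions are within Hamming distance one. The original sets are then within Euclidean distance $2/q+2/\sqrt d\le4\delta+2/\sqrt d$. $\square$

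### A.2 Proof of Theorem 6

Let $b=\lfloor\theta r/2\rfloor+1$ and $t=r-2b+2$. Then $t\ge(1-\theta)r$ and $r<2b/\theta$. We apply Lemma 8 with $n=d$, with $u=\lfloor\gamma d\rfloor$ for some $0<\gamma\le1/16$, and with

$$p(m)=\prod_{i=1}^{r-b}\Big(1-\frac mi\Big)\prod_{i=1}^{b-1}\Big(1+\frac mi\Big).$$

This polynomial has degree $r-1$, and it vanishes at the nonzero integers $m$ with $-b<m\le r-b$. At the other integers each product is a binomial coefficient up to sign, which gives $|p(m)|\le2^r4^{|m|}$.

For $j\le u$ we have $j/(d-j+1)\le2\gamma$. The first sum in $E$ is thus at most

$$2^r\sum_{m\ge b}(8\gamma)^m\le2\big(2^{2/\theta}\cdot8\gamma\big)^b .$$

Put $q'=q-1$, and assume $\gamma q'\ge64$. For $j\ge u$ we have $(d-j)/(j+1)\le1/\gamma$. Therefore

$$V_{\le u+t-1}\le4(q'/\gamma)^{t-1}V_u,\qquad \frac{\binom d{u+m}}{\binom du}\sqrt{\frac{V_u}{V_{u+m}}}\le(\gamma q')^{-m/2}.$$

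Since $(r-b+1)-(t-1)=b$, the second sum in $E$ is at most

$$2^{r+1}\Big(\frac{q'}\gamma\Big)^{(t-1)/2}\sum_{m\ge r-b+1}\Big(\frac{16}{\gamma q'}\Big)^{m/2}\le4\Big(\frac8\gamma\Big)^r(q')^{-b/2}\le4\Big(\frac{(8/\gamma)^{2/\theta}}{\sqrt{q'}}\Big)^b .$$

Choose $\gamma$ small and then $q$ large, both depending only on $\theta$. As $b\ge1$, this makes $E\le(\theta/8)^{3/2}$. $\square$

### A.3 Proof of Theorem 7

**The pair.** For $q=2$ there is no radius between $d/q$ and $d/2$. We create room by taking $n<d$ in Lemma 8.

Let $\alpha=\delta/24$, $\kappa=e^{-\pi^2/\alpha}$ and $r_1=C_1\kappa^{-1}\ln(2/\alpha)$, where $C_1\ge32$ is a large constant. If $r<r_1$, use the parity pair, whose distance is $1\ge r/r_1$. Otherwise set

$$g=\lfloor r/2\rfloor,\qquad n=d-g,\qquad u=\lceil n/2-g/8\rceil,\qquad v=n-u .$$

Since $16\le g\le n$, we have $g/8\le v-u\le g/4$, $u\ge3g/8$ and $v\le2u$. Also $\alpha\le g/(8d)$. For $1\le j\le u$,

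$$\frac{\binom n{j-1}}{\binom nj}\le\frac uv\le1-\frac g{8d}\le e^{-\alpha}.$$

Next, $u(v+g)-v^2=ug-v(v-u)\ge ug/2$. So for $u\le j<n$,

$$\frac{\binom n{j+1}^2/V_{j+1}}{\binom nj^2/V_j}=\frac{(n-j)^2}{(j+1)(d-j)}\le\frac{v^2}{u(v+g)}\le1-\frac g{2d}\le e^{-2\alpha}.$$

Finally, $V_{j-1}/V_j\le e^{-\alpha}$ for $j\le u$, and $V_{j+1}/V_j\le(v+g)/u\le5$ for $j\ge u$. Hence $V_{\le u+t-1}\le(4/\alpha)5^{t-1}V_u$.

Apply Lemma 9 with $D=n-k\ge r/2$, and let $t=\lceil\kappa r/4\rceil$. Since $r\ge r_1$,

$$E\le12\alpha^{-3/2}\,5^{\kappa r/8}e^{-\kappa r/2}\le12\alpha^{-3/2}e^{-\kappa r/4}\le(1/80)^{3/2},$$

so Lemma 8 applies. In both cases the distance is at least $e^{-C/\delta}d$, because $r=\delta d$. The lower bound on the precision limit follows as in Section 3.1, after adjusting $C$.

**The upper bound.** We use the squared polynomial kernel method of [11, 13]. We may assume $\delta\le1/2$ and $d\ge100$, since otherwise the bound is trivial.

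Under the uniform measure on $\{\pm1\}^d$, the functions $e_j(z)=\binom dj^{-1/2}\sum_{|T|=j}\prod_{i\in T}z_i$ are orthonormal. Multiplication by $\sum_iz_i$ is tridiagonal in this system, with zero diagonal and off-diagonal entries $\sqrt{(j+1)(d-j)}$.

Let $J=\lfloor\sqrt d\rfloor$, and let $\phi$ be the unit vector proportional to

$$\sum_{i=1}^J\sin\frac{\pi i}{J+1}\;e_{\lfloor k/2\rfloor-J+i}.$$

Its indices lie within $w=r+\sqrt d$ of $d/2$, so the relevant off-diagonal entries are at least $d/2-2w^2/d$. If $Z$ has density $\phi^2$, then

$$\mathbb E\sum_iZ_i\ge\Big(d-\frac{4w^2}d\Big)\cos\frac\pi{J+1}\ge d-\frac{4w^2}d-5 .$$

Thus $Z$ has $O(1+r^2/d)$ negative entries in expectation. Multiplying $\mathbf x\in\{\pm d^{-1/2}\}^d$ coordinatewise by an independent $Z$ moves it by $O(\delta+d^{-1/2})$ in expectation.

Since $\phi^2$ has degree at most $k$, the law of this product depends only on the $k$-attribute marginals of $\mathbf x$. Hence $\omega=O(\delta+d^{-1/2})$ for every Lipschitz problem, and Theorem 10 completes the proof. $\square$
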